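# On the Sufficiency of Generalized Trace Conditions After Adjoining a Jordan Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A(\epsilon)$ be an analytic matrix valued mapping. Burke and Overton showed that a linear bound on the growth of its spectral abscissa, or of its spectral radius when that is positive, imposes conditions on certain *generalized traces*. At a derogatory eigenvalue these conditions are not sufficient, even if the terms of order $\epsilon^2$ may be chosen freely. We determine what they do characterize. They hold if and only if the bound can be attained by a change of order $\epsilon^2$ after one Jordan block, moving with the bound, has been adjoined for each active eigenvalue. For an eigenvalue of multiplicity $n\ge2$, a block of order $\lfloor 3n/2\rfloor$ suffices (order 5 if $n=3$), and in the worst case no matrix of smaller order does. The proof expands $\epsilon$ as a Puiseux-Newton series in the eigenvalue, reversing the usual roles.

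We also treat spectral radius zero. If $A(\epsilon)$ has order $n\ge 2$ and characteristic polynomial $\lambda^n+O(\epsilon^\ell)$, it can be made nilpotent by a change of order $\epsilon^\ell$ after adjoining a nilpotent Jordan block of order $\lfloor (n+1)^2/4\rfloor+1$. This is the least order that works for all such $A$ and all $\ell$.

## 1 Introduction

Let $A(\epsilon)=A^{(0)}+\epsilon A^{(1)}+\cdots$ be a complex square matrix whose entries are analytic near $\epsilon=0$. For a matrix $X$ with spectrum $\Sigma(X)$, the *spectral abscissa* and *spectral radius* are

$$\alpha(X)=\max\{\mathrm{Re}\,\lambda:\lambda\in\Sigma(X)\},\qquad \rho(X)=\max\{|\lambda|:\lambda\in\Sigma(X)\}.$$

Write $A^{(0)}=P\,\mathrm{Diag}(\lambda_kI+N_k)\,P^{-1}$, where the $\lambda_k$ are distinct and $N_k$ is nilpotent of order $n_k$. Let $B_k$ be the corresponding diagonal block of $P^{-1}A^{(1)}P$. We call the numbers

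$$t_{kj}=\mathrm{tr}\,(N_k^{j-1}B_k),\qquad j\ge1, \tag{1}$$

the *generalized traces* of $A$ at $\lambda_k$. Burke and Overton [9, Lemma 4] proved that if

$$\alpha(A(\epsilon))\le\alpha(A^{(0)})+\delta\epsilon+o(\epsilon) \tag{2}$$

along a real sequence $\epsilon\downarrow0$, then

$$\mathrm{Re}\,t_{k1}\le n_k\delta,\qquad t_{k2}\le0,\qquad t_{kj}=0\quad(j\ge3) \tag{3}$$

for each *active* index $k$, meaning $\mathrm{Re}\,\lambda_k=\alpha(A^{(0)})$. Here $t\le0$ means that $t$ is real and nonpositive.

Since (3) involves only $A^{(0)}$ and $A^{(1)}$, a converse would say that (2) can be arranged by changing the higher order terms. This is true when the active eigenvalues are nonderogatory [10,14], and false in general. For derogatory eigenvalues, see [15] for the generic splitting and [8,11] for subdifferential results.

What, then, does (3) characterize? Generalized traces add under direct sums, and they vanish for a constant matrix $K$. So, taking $\delta=0$, a failure of (3) obstructs not only $A(\epsilon)$ but every $A(\epsilon)\oplus K$. We ask whether this is the only obstruction that survives all such enlargements, and if so, how large $K$ has to be.

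A small example shows that $K$ can matter. The generalized traces of

$$A(\epsilon)=\begin{bmatrix}0&\epsilon\\ \epsilon&0\end{bmatrix}$$

vanish, yet every matrix $A(\epsilon)+O(\epsilon^2)$ has an eigenvalue $\epsilon+O(\epsilon^2)$. Let $J_m$ denote the nilpotent Jordan block of order $m$. The matrix

$$\begin{bmatrix}0&\epsilon&\epsilon^2&0&0\\ \epsilon&0&0&0&0\\ 0&0&0&1&0\\ 0&0&0&0&1\\ -\epsilon^2&0&0&-\epsilon^2&0\end{bmatrix}=A(\epsilon)\oplus J_3+O(\epsilon^2)$$

has characteristic polynomial $\lambda^5$.

We prove that adjoining one Jordan block per active eigenvalue always makes (3) sufficient, whatever the Jordan structure and the direction $A^{(1)}$. For an eigenvalue of multiplicity $n$, the order required in the worst case is exactly

$$\mu(1)=0,\qquad \mu(3)=5,\qquad \mu(n)=\lfloor 3n/2\rfloor\quad\text{otherwise} \tag{4}$$

(Theorems 3 and 4). The same holds for a positive spectral radius (Theorem 5). For spectral radius zero we allow any number of Taylor coefficients to be prescribed. The exact worst-case order, for $n\ge2$, is then

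$$\kappa(n)=\lfloor (n+1)^2/4\rfloor+1 \tag{5}$$

(Theorem 6). We do not determine the least order for each individual Jordan structure.

Two lines of earlier work are related. The first is the lifting of a family of polynomials to a family of matrices of the same order. This is understood when only $A^{(0)}$ is prescribed [2,17], and prescribed derivatives are studied for $n\le3$ in [16].

The second is the principle that the characteristic polynomial becomes a complete invariant once matrices may be enlarged. It appears in algebraic K-theory [1,4,7] and in the Boyle-Handelman theorem on nonnegative matrices [6]. In particular, the existence of *some* enlargement in Theorem 6 is to be expected from the theory of Bass's Nil group. As far as we know, the converse to (3), the sufficiency of a single fixed block, and the values (4) and (5) are new.

## 2 Roots of Polynomials

We use the algebraically closed field of convergent Puiseux series in one variable, which will be either $\epsilon$ or $\lambda$. The exponent in the leading term of $x$ is $\mathrm{ord}\,x$, with $\mathrm{ord}\,0=\infty$, and the *pole order* is $\mathrm{pol}\,x=-\mathrm{ord}\,x$. A finite list of series splits into *clusters*, two series being in the same cluster when their leading terms agree. If $x$ and $y$ lie in different clusters, then $\mathrm{ord}(x-y)=\min\{\mathrm{ord}\,x,\mathrm{ord}\,y\}$.

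A polynomial $f(\epsilon,\lambda)$ is *distinguished* of degree $d$ if it is monic of degree $d$ in $\lambda$, has coefficients analytic in $\epsilon$, and satisfies $f(0,\lambda)=\lambda^d$. The Puiseux-Newton diagram gives the following *symmetry rule*. If exactly $h$ roots have leading term $c\epsilon^{a/b}$, with $a/b$ in lowest terms, then the same is true of $\zeta c\epsilon^{a/b}$ for every $b$th root of unity $\zeta$.

Every distinguished polynomial can be written as

$$f\equiv\lambda^d(1-\epsilon T)\pmod{\epsilon^2},\qquad T=\sum_{j=1}^d t_j\lambda^{-j}. \tag{6}$$

The first lemma is essentially due to Burke and Overton [9,10]. We include the proof because we need the description of the roots.

**Lemma 1** *Suppose that all roots of (6) satisfy $\mathrm{Re}\,\lambda\le o(\epsilon)$ along a real sequence $\epsilon\downarrow0$. Then*

$$\mathrm{Re}\,t_1\le0,\qquad t_2\le0,\qquad t_j=0\quad(j\ge3). \tag{7}$$

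*The roots that are not $O(\epsilon)$ form pairs $\pm\mathrm{i}\sqrt{\omega_l\epsilon}+o(\epsilon^{1/2})$, with $\omega_l>0$ and $\sum_l\omega_l=-t_2$. Conversely, if (7) holds, then $1-\epsilon T$ has no zero with $\mathrm{Re}\,\lambda>0$ for any $\epsilon\ge0$.*

**Proof** Consider a leading term $c\epsilon^{a/b}$ with $a/b<1$. The numbers $\zeta c$ lie in the closed left half-plane and sum to zero, so all are imaginary. Hence $a/b=1/2$, which gives the pairs. By Newton's identities, the $j$th power sum of the roots is $jt_j\epsilon+O(\epsilon^2)$. The cases $j=1$, $j=2$ and $j\ge3$ give (7) and the value of $\sum\omega_l$.

Under (7), a zero of $1-\epsilon T$ satisfies $\lambda-\epsilon t_2/\lambda=\epsilon t_1$. If $\mathrm{Re}\,\lambda>0$, the left side has positive real part and the right side does not. □

Our main estimate comes from solving the characteristic equation for $\epsilon$ instead of $\lambda$. The reciprocals $x_i(\lambda)$ of the solutions have poles at $\lambda=0$, and $T$ is the polar part of their sum. For example, $\lambda^n-\epsilon^2$ has $x_{1,2}=\pm\lambda^{-n/2}$ and $T=0$. In general, a pole of higher order than that of $T$ must be cancelled by another one, so its order is at most $n/2$. This is the source of the constant $3/2$.

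**Lemma 2** *Let $x_1,\ldots,x_s$ be Puiseux series in $\lambda$ whose pole orders $\xi_i$ are nonnegative and have sum $n>0$. Assume that $\mathrm{pol}(x_i-x_j)\ge0$ for $i\ne j$. Let $T$ be a polynomial in $1/\lambda$ without constant term, of degree $\tau$ (with $\tau=0$ if $T=0$), such that $\mathrm{pol}(T-\sum x_i)\le0$. Then there is an integer $g\ge1$ with $g\tau\le n$ such that, for all $i$,*

$$e_i:=\mathrm{pol}\,\frac{x_i^{\,s+2-g}\,(x_i-T/g)^g}{\prod_{j\ne i}(x_j-x_i)}\ \le\ \max\{3n/2,\ n+\tau\}. \tag{8}$$

**Proof** Let $\xi=\max\xi_i$, and call a cluster *dominant* if its pole order is $\xi$. Fix $i$, and let $h$ be the size of the cluster of $x_i$. If some dominant cluster does not contain $x_i$, then $(h+1)\xi_i\le h\xi_i+\xi\le n$, and so

$$(h+2)\xi_i\le\frac{h+2}{h+1}\,n\le\frac{3n}{2}. \tag{9}$$

Suppose first that there are at least two dominant clusters. Take $g=1$, and note that $\tau\le\xi\le n$. The numerator in (8) has pole order at most $(s+1)\xi_i+\xi$. In the denominator, $s-h$ factors come from other clusters. One of these has pole order $\xi$, and the rest have pole order at least $\xi_i$. The remaining $h-1$ factors have nonnegative pole order. Thus $e_i\le(h+2)\xi_i$, and (9) applies.

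Now suppose that there is a single dominant cluster, with index set $\Gamma$. Take $g=|\Gamma|$. Then $T/g$ has the leading term of this cluster, so $\tau=\xi$ and $g\tau\le n$. If $i\notin\Gamma$, then

$$e_i\le(s+2-g)\xi_i+g\xi-\big(g\xi+(s-g-h)\xi_i\big)=(h+2)\xi_i,$$

and (9) applies again.

If $i\in\Gamma$, put $\Delta=\sum_{j\in\Gamma\setminus\{i\}}\mathrm{pol}(x_i-x_j)$. The denominator in (8) has pole order $(s-g)\xi+\Delta$. Moreover,

$$gx_i-T=\sum_{j\in\Gamma\setminus\{i\}}(x_i-x_j)-\sum_{j\notin\Gamma}x_j+\Big(\sum_jx_j-T\Big).$$

A maximum of nonnegative numbers is at most their sum, so $\mathrm{pol}(x_i-T/g)\le\Delta+n-g\xi$. Use this bound for one factor $x_i-T/g$, and the bound $\xi$ for the other $g-1$. This gives

$$e_i\le2\xi+(g-1)\xi+n-g\xi=n+\tau.\qquad □$$

When more Taylor coefficients are prescribed, we use the usual expansion in $\epsilon$.

**Lemma 3** *Let $\ell\ge1$, and let $\psi$ and $p$ be distinguished of degree $n$, with $p\equiv\psi\pmod{\epsilon^\ell}$. Assume that the roots $y_i$ of $\psi$ satisfy $\mathrm{ord}(y_i-y_j)\le\ell$ for $i\ne j$. Suppose that either*

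*(i) $m\ge n\ell+n-1$, or*

*(ii) $p=\lambda^n$ and $m\ge\kappa(n)$.*

*Then $\mathrm{ord}\big(y_i^m\,p(y_i)/\psi'(y_i)\big)\ge2\ell$ for all $i$, where $\psi'=\partial\psi/\partial\lambda$.*

**Proof** We may assume $y_i\ne0$. Let $\sigma=\mathrm{ord}\,y_i>0$, and let $h$ be the size of the cluster of $y_i$. Then

$$\mathrm{ord}\,\psi'(y_i)\le(h-1)\ell+(n-h)\sigma. \tag{10}$$

In case (i), write $\sigma=a/b$ in lowest terms. The symmetry rule gives $bh\le n$, so $\sigma\ge h/n$. Also $\mathrm{ord}\,p(y_i)\ge\ell$. By (10), the order in question is at least

$$(m-n+h)\sigma-(h-2)\ell\ \ge\ h\ell-(h-2)\ell=2\ell.$$

In case (ii), the divided difference of $\psi$ at the $h$ roots in the cluster is zero. Hence the divided difference of $\lambda^n$ at these roots has order at least $\ell$. The latter is the sum of all monomials of degree $n-h+1$ in these roots. All these monomials have the same leading term, so $(n-h+1)\sigma\ge\ell$.

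Since $m\ge\kappa(n)\ge(h+1)(n-h)+1$, we have $m+h\ge(h+1)(n-h+1)$. By (10), the order in question is at least

$$(m+h)\sigma-(h-1)\ell\ \ge\ (h+1)\ell-(h-1)\ell=2\ell.\qquad □$$

## 3 Eigenvalues of Matrices

There is an analytic matrix $Q(\epsilon)$ with $Q(0)=P$ such that $Q^{-1}AQ=\mathrm{Diag}(H_k(\epsilon))$ and $H_k(0)=\lambda_kI+N_k$ [13, Chapter II]. The difference $H_k'(0)-B_k$ is a commutator with $N_k$, so $H_k$ has the generalized traces (1). Eigenvalues can therefore be treated one at a time.

In this section, $A(\epsilon)=N+\epsilon B+\cdots$ has order $n$, the matrix $N$ is nilpotent, and $t_j=\mathrm{tr}(N^{j-1}B)$. A formula credited to Sylvester in [9, Lemma 2] states that

$$\chi:=\det(\lambda I-A(\epsilon))\equiv\lambda^n(1-\epsilon T)\pmod{\epsilon^2},\qquad T=\sum_{j=1}^n t_j\lambda^{-j}. \tag{11}$$

We need three tools. In the first two, the variable $t$ may be either $\epsilon$ or $\lambda$. The first is a counterpart for power series of the fact that a random perturbation separates eigenvalues [3].

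**Lemma 4** *Let $X$ be a square matrix of convergent Laurent series in $t$. For all constant matrices $G$ outside a proper algebraic set, the eigenvalues of $X+G$ satisfy $\mathrm{ord}(x_i-x_j)\le0$ for $i\ne j$.*

**Proof** The discriminant $D(G)=\prod_{i\ne j}(x_i-x_j)$ is a nonzero polynomial in the entries of $G$, with Laurent series as coefficients. Let $\gamma$ be the least order of a coefficient, and let $\mathcal V$ be the ring of Puiseux series of nonnegative order. Then $\mathrm{ord}\,D(G)\ge\gamma$ for all $G$ with entries in $\mathcal V$. Equality holds for constant $G$ outside a proper algebraic set. Fix such a $G$.

Any eigenvector can be scaled so that its entries lie in $\mathcal V$ and one of them equals 1. It then belongs to a basis of the free $\mathcal V$-module of column vectors. By induction there is a matrix $U$, invertible over $\mathcal V$, such that $U^{-1}(X+G)U$ is triangular, with diagonal entries $x_i$.

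Choose constants $a_i$ such that

$$\mathrm{ord}(x_i+a_i-x_j-a_j)=\min\{0,\mathrm{ord}(x_i-x_j)\}\qquad(i\ne j),$$

and put $G'=G+U\,\mathrm{Diag}(a_i)\,U^{-1}$. Then

$$\sum_{i\ne j}\mathrm{ord}(x_i-x_j)=\gamma\le\mathrm{ord}\,D(G')=\sum_{i\ne j}\min\{0,\mathrm{ord}(x_i-x_j)\}.$$

Hence no term on the left is positive. □

The second tool is the classical formula for single-input pole placement [12, Chapter 3], with the orders of its terms recorded. We write $\mathbb C\{t\}$ for the ring of convergent power series.

**Lemma 5** *Let $Y$ be an $s\times s$ matrix over $\mathbb C\{t\}$ with distinct eigenvalues $y_i$, and let $\psi(z)=\det(zI-Y)$. Let $f,\theta\in\mathbb C\{t\}[z]$, with $\theta(y_i)\ne0$ for all $i$. Suppose that each series*

$$r_i=\frac{f(y_i)}{\theta(y_i)\,\psi'(y_i)}$$

*has order greater than $-1$. Then there exist $b\in\mathbb C^s$, $c\in\mathbb C\{t\}^s$ and $q\in\mathbb C\{t\}[z]$ such that*

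$$f=q\psi-\theta\,c^{\mathsf T}\mathrm{adj}(zI-Y)\,b. \tag{12}$$

**Proof** Choose left eigenvectors $w_i$ whose entries have least order zero, and right eigenvectors $u_i$ with $w_i^{\mathsf T}u_j=\delta_{ij}$. Then $\mathrm{adj}(y_iI-Y)=\psi'(y_i)u_iw_i^{\mathsf T}$. By avoiding $s$ hyperplanes, choose a constant vector $b$ with $\mathrm{ord}(w_i^{\mathsf T}b)=0$ for all $i$. The equations

$$f(y_i)+\theta(y_i)\,c^{\mathsf T}\mathrm{adj}(y_iI-Y)\,b=0,\qquad i=1,\ldots,s,$$

have the unique solution $c=-\sum_i r_iw_i/(w_i^{\mathsf T}b)$. Its entries have order greater than $-1$.

The automorphisms of the Puiseux field over the field of Laurent series permute these equations, and therefore fix $c$. So the entries of $c$ are Laurent series, and hence power series. The polynomial $f+\theta c^{\mathsf T}\mathrm{adj}(zI-Y)b$ vanishes at every root of the monic polynomial $\psi$. We take $q$ to be the quotient. □

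The third tool is standard commutative algebra, and it lets us exchange $\epsilon$ and $\lambda$. Let $S=\mathbb C\{\epsilon,\lambda\}$. For an $s\times s$ matrix $L$ over $S$, let $M(L)=S^s/LS^s$ and $\overline M(L)=M(L)/\epsilon^2M(L)$.

**Lemma 6** *Suppose that $\det L$ is a unit of $S$ times a distinguished polynomial $f$.*

*(a) There is an analytic matrix $C(\epsilon)$ with characteristic polynomial $f$ such that $M(L)\cong M(\lambda I-C)$. The same statement holds with $\epsilon$ and $\lambda$ interchanged.*

*(b) Suppose also that $\overline M(L)\cong\overline M(\lambda I-C_0)$, where $C_0(\epsilon)$ is analytic and $C_0(0)$ is nilpotent. Then $C$ can be chosen with $C\equiv C_0\pmod{\epsilon^2}$.*

**Proof** Put $R=\mathbb C\{\epsilon\}$. By Weierstrass division, $S/(p)=R[\lambda]/(p)$ for each distinguished $p$. Modules annihilated by such a $p$ can thus be computed over $R[\lambda]$. In particular, if $C(0)$ is nilpotent, then $M(\lambda I-C)$ is the module of column vectors over $R$, with $\lambda$ acting as $C$.

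The module $M(L)$ is annihilated by $f$, so it is finitely generated over $R$. If $\epsilon v=Lw$, then $w(0,\lambda)=0$, because $\det L(0,\lambda)\not\equiv0$. Hence $v=L(w/\epsilon)$. So $M(L)$ is torsion free, and therefore free, over $R$.

Let $C$ be the matrix of $\lambda$ in a basis. Since $f(\epsilon,C)=0$, the matrix $C(0)$ is nilpotent, and $M(L)\cong M(\lambda I-C)$. The ideal generated by $\det L$ is a Fitting ideal of $M(L)$, so it depends only on the module. Thus $\det(\lambda I-C)$ is a unit times $f$. Uniqueness in the Weierstrass preparation theorem makes the two equal. This proves (a).

For (b), carry the standard basis of $\overline M(\lambda I-C_0)$ to $\overline M(L)$, and lift it to a basis of $M(L)$ by Nakayama's lemma. □

We now combine these tools. The following theorem places no condition on the generalized traces.

**Theorem 1** *Let $A(\epsilon)$ be analytic of order $n$, with $A(0)$ nilpotent. Let $T$ be given by (11), and let $\tau$ be its degree in $1/\lambda$. If*

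$$m\ge\max\{\lfloor3n/2\rfloor,\ n+\tau\},$$

*then there are an integer $g\ge1$ and an analytic matrix $\tilde A\equiv A\oplus J_m\pmod{\epsilon^2}$ such that*

$$\det(\lambda I-\tilde A(\epsilon))=\lambda^{n+m}(1-\epsilon T/g)^g.$$

**Proof** *Step 1: exchange the variables.* After adding a multiple of $\epsilon^2I$ to $A$, we may assume that $\chi(\epsilon,0)\not\equiv0$. Apply Weierstrass preparation and Lemma 6(a) with the variables interchanged. We obtain an analytic matrix $Y_0(\lambda)$, of some order $s$, such that

$$M(\lambda I-A)\cong M(\epsilon I-Y_0)$$

and $\det(\epsilon I-Y_0)$ is a unit times $\chi$. In particular, $\det Y_0\not\equiv0$.

*Step 2: separate the branches.* Apply Lemma 4 to $Y_0^{-1}$, choosing $G$ so that $I+GY_0(0)$ is also invertible. Then

$$Y=(Y_0^{-1}+G)^{-1}=Y_0(I+GY_0)^{-1}$$

is analytic in $\lambda$. Its eigenvalues $y_i=1/x_i$ satisfy $\mathrm{pol}\,x_i\ge0$ and $\mathrm{pol}(x_i-x_j)\ge0$ for $i\ne j$. The identity

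$$(\epsilon I-Y)(I+GY_0)=(I-\epsilon G)(\epsilon I-Y_0)+\epsilon^2G$$

shows that

$$\overline M(\epsilon I-Y)\cong\overline M(\lambda I-A),\qquad \psi:=\det(\epsilon I-Y)\equiv u\chi\pmod{\epsilon^2}, \tag{13}$$

where $u$ is a unit of $S$. Now $\psi=(-1)^s(\det Y)\prod_i(1-\epsilon x_i)$. Comparison with (11) shows that $\sum\mathrm{pol}\,x_i=\mathrm{ord}\det Y=n$ and that $T-\sum x_i$ is analytic. Thus Lemma 2 applies.

*Step 3: assign the determinant.* Take $g$ from Lemma 2, and put $f=\lambda^{n+m}(1-\epsilon T/g)^g$. Since $g\tau\le n$, this is a polynomial in both variables. It is distinguished, and $f\equiv\lambda^m\chi\pmod{\epsilon^2}$.

Regard $f$ and $\psi$ as polynomials in $\epsilon$. From $y_i-y_j=y_iy_j(x_j-x_i)$ we get

$$\psi'(y_i)=y_i^{s-2}(\det Y)\prod_{j\ne i}(x_j-x_i),$$

and therefore

$$\frac{f(y_i)}{y_i^4\,\psi'(y_i)}=\frac{\lambda^{n+m}}{\det Y}\cdot\frac{x_i^{\,s+2-g}(x_i-T/g)^g}{\prod_{j\ne i}(x_j-x_i)}.$$

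By (8), the order of this series is $m-e_i\ge-1/2$. Apply Lemma 5 with $t=\lambda$, $z=\epsilon$ and $\theta=\epsilon^4$. By (12), the matrix

$$L=\begin{bmatrix}\epsilon I-Y&\epsilon^2b\\ \epsilon^2c^{\mathsf T}&q\end{bmatrix}$$

has determinant $f$.

*Step 4: exchange the variables back.* Modulo $\epsilon^2$ we have $qu\chi\equiv q\psi\equiv f\equiv\lambda^m\chi$. The prime $\epsilon$ does not divide $\chi$, so $qu\equiv\lambda^m$. Together with (13), this gives

$$\overline M(L)\cong\overline M(\lambda I-A)\oplus S/(\epsilon^2,\lambda^m)\cong\overline M\big(\lambda I-(A\oplus J_m)\big).$$

Lemma 6(b) now supplies $\tilde A$. □

With a longer block, any number of Taylor coefficients can be preserved.

**Theorem 2** *Let $A(\epsilon)$ be analytic of order $n$, with $A(0)$ nilpotent. Let $\ell\ge1$, and let $p$ be distinguished of degree $n$, with $p\equiv\chi\pmod{\epsilon^\ell}$. Suppose that $m\ge n\ell+n-1$, or that $p=\lambda^n$ and $m\ge\kappa(n)$. Then some analytic $\tilde A\equiv A\oplus J_m\pmod{\epsilon^\ell}$ has characteristic polynomial $\lambda^mp$.*

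**Proof** Lemma 4, applied to $\epsilon^{-\ell}A$, gives a matrix $Y=A+\epsilon^\ell G$ whose characteristic polynomial $\psi$ satisfies the hypotheses of Lemma 3. Hence Lemma 5 applies with $t=\epsilon$, $z=\lambda$, $f=\lambda^mp$ and $\theta=\epsilon^{2\ell}$.

In (12), $q$ is the quotient of $\lambda^mp$ on division by $\psi$. So $q$ is monic of degree $m$, and $q\equiv\lambda^m\pmod{\epsilon^\ell}$. Let $C_q$ be its companion matrix, with ones on the superdiagonal and the coefficients in the last row. Let $\mathbf e_1,\ldots,\mathbf e_m$ be the coordinate vectors, and put

$$\tilde A=\begin{bmatrix}Y&\epsilon^\ell b\,\mathbf e_1^{\mathsf T}\\ \epsilon^\ell\mathbf e_mc^{\mathsf T}&C_q\end{bmatrix}.$$

Since $\mathbf e_1^{\mathsf T}(\lambda I-C_q)^{-1}\mathbf e_m=1/q$, a Schur complement shows that $\det(\lambda I-\tilde A)$ is the right side of (12). □

## 4 The Spectral Abscissa

We return to a general analytic $A(\epsilon)$, with the notation of Section 1. Let $\mathcal A$ be the set of active indices.

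**Theorem 3** *Let $\delta$ be real, let $m_k\ge\mu(n_k)$ for $k\in\mathcal A$, and put*

$$K_0=\bigoplus_{k\in\mathcal A}(\lambda_kI+J_{m_k}).$$

*The following are equivalent.*

*(a) The conditions (3) hold for all $k\in\mathcal A$.*

*(b) Some analytic $\tilde A\equiv A\oplus(K_0+\delta\epsilon I)\pmod{\epsilon^2}$ satisfies*

$$\alpha(\tilde A(\epsilon))\le\alpha(A^{(0)})+\delta\epsilon\quad\text{for all small }\epsilon\ge0.$$

*(c) For some constant square matrix $K$, some analytic $\tilde A\equiv A\oplus(K+\delta\epsilon I)\pmod{\epsilon^2}$ satisfies*

$$\alpha(\tilde A(\epsilon))\le\alpha(A^{(0)})+\delta\epsilon+o(\epsilon)\quad\text{along a sequence }\epsilon\downarrow0.$$

**Proof** Subtracting $\delta\epsilon I$ lowers $t_{k1}$ by $n_k\delta$ and leaves the other generalized traces unchanged. So we may take $\delta=0$.

Clearly (b) implies (c). In (c), the generalized traces of $\tilde A$ at $\lambda_k$ are those of $A$. Hence (a) follows from (11) and Lemma 1, applied to the block of $\tilde A$ belonging to $\lambda_k$.

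Assume (a). By the block diagonalization in Section 3, it suffices to treat each active block $H_k-\lambda_kI$. The inactive blocks need no change, and the final conjugation by $Q\oplus I$ preserves congruences modulo $\epsilon^2$. So assume that $A(0)=N$ is nilpotent of order $n$ and that (7) holds. Then $\tau\le2$.

If $n\ge3$, or if $n=2$ and $\tau\le1$, then $\mu(n)\ge\max\{\lfloor3n/2\rfloor,n+\tau\}$. Theorem 1 gives a matrix $\tilde A$ whose nonzero eigenvalues are zeros of $1-\epsilon T/g$. By Lemma 1, these lie in the closed left half-plane.

The remaining two cases are nonderogatory, and $J_m$ can be left uncoupled. If $n=1$, replace $A$ by $\epsilon t_1$. If $n=2$ and $\tau=2$, we may take $N=J_2$. Adding $\epsilon^2\det B/(1+\epsilon B_{12})$ to the $(2,1)$ entry of $N+\epsilon B$ then gives the characteristic polynomial $\lambda^2(1-\epsilon T)$, and Lemma 1 applies again. □

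**Remark.** The matrix $K_0$ depends only on the active eigenvalues and their algebraic multiplicities. When the conditions on $t_{kj}$ for $j\ge2$ hold, the least $\delta$ for which (b) is true is $\max_{k\in\mathcal A}\mathrm{Re}\,t_{k1}/n_k$. Thus the formula for the nonderogatory case becomes valid for all Jordan structures.

Next we show that $\mu(n)$ cannot be lowered, even if $K$ is arbitrary and may depend on $A$.

**Theorem 4** *For each $n\ge2$ there is a real pencil $A(\epsilon)=N+\epsilon B$ of order $n$, with $N$ nilpotent, that satisfies (3) with $\delta=0$ and for which every $K$ in Theorem 3(c) has order at least $\mu(n)$.*

**Proof** Let $p_1,p_2,\ldots$ be the orders of the Jordan blocks of $K$ at the eigenvalue zero, and let $p=\sum p_l$. As $\zeta\to0$, the matrix $\zeta I-K$ has a singular value $O(|\zeta|^{p_l})$ for each $l$. Suppose that $\|\tilde A-A\oplus K\|=O(\eta)$, where $\eta\to0$. Then Weyl's inequality for singular values gives

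$$|\det(\zeta I-\tilde A)|=O\Big(\prod_{i=1}^n\big(\sigma_i(\zeta I-A)+\eta\big)\prod_l\big(|\zeta|^{p_l}+\eta\big)\Big). \tag{14}$$

We use this with $\eta=\epsilon^2$, along the sequence in (c).

Let $a=\lceil n/2\rceil$, $b=\lfloor n/2\rfloor$ and $N=J_a\oplus J_b$. Let $B$ have ones in positions $(a,a+1)$ and $(n,1)$, and zeros elsewhere. Then $\chi=\lambda^n-\epsilon^2$, so all generalized traces vanish.

Take $\zeta=\epsilon^{2/n}$. The smallest singular value of $\zeta I-A$ is zero, and the next is $O(\zeta^b+\epsilon)=O(\zeta^b)$. By (14),

$$|\det(\zeta I-\tilde A)|=O\big(\zeta^{\,n+b+\sum_l\min\{p_l,n\}}\big).$$

On the other hand, exactly $n+p$ eigenvalues of $\tilde A$ tend to zero. Their real parts are at most $o(\zeta)$, so each is at distance at least $\zeta/2$ from $\zeta$. The determinant therefore has modulus at least a constant times $\zeta^{n+p}$. Comparing exponents gives

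$$\sum_l\max\{p_l-n,0\}\ge\lfloor n/2\rfloor. \tag{15}$$

Hence $p\ge n+\lfloor n/2\rfloor$. This proves the theorem for $n\ne3$.

For $n=3$, take instead

$$A(\epsilon)=\begin{bmatrix}\epsilon&1&0\\ -\epsilon&\epsilon&0\\ 0&0&-2\epsilon\end{bmatrix},$$

which has $t_1=t_3=0$ and $t_2=-1$. Let $\zeta$ be its eigenvalue $\epsilon+\mathrm i\sqrt\epsilon$, and suppose that $p\le4$. The two smallest singular values of $\zeta I-A$ are $0$ and $O(\epsilon^{1/2})$. Since $\epsilon^2=O(|\zeta|^{p_l})$, (14) gives

$$|\det(\zeta I-\tilde A)|=O(\epsilon^{(5+p)/2}).$$

Now apply Lemma 1 to the $3+p$ small eigenvalues of $\tilde A$. Since $\sum\omega_l=1$, at most one of them has leading term $\mathrm i\sqrt\epsilon$. Comparing real parts shows that its distance from $\zeta$ is at least $\epsilon/2$. Each of the others is at distance at least a constant times $\epsilon^{1/2}$. So the determinant has modulus at least a constant times $\epsilon^{(4+p)/2}$, a contradiction. □

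**Remark.** By (15), the first example requires a Jordan block of order greater than $n$. No number of blocks of order at most $n$ will do.

## 5 The Spectral Radius

Suppose first that $\rho_0=\rho(A^{(0)})$ is positive, and let $\mathcal R=\{k:|\lambda_k|=\rho_0\}$. The necessary conditions in [9, Lemma 5] are

$$\mathrm{Re}(\overline\lambda_kt_{k1})+|t_{k2}|\le n_k\delta\rho_0,\qquad \overline\lambda_k^{\,2}t_{k2}\le0,\qquad t_{kj}=0\quad(j\ge3). \tag{16}$$

**Theorem 5** *Let $\rho_0>0$, let $\delta$ be real, and put $K_0=\bigoplus_{k\in\mathcal R}(\lambda_kI+J_{m_k})$, where $m_k\ge\mu(n_k)$. The following are equivalent.*

*(a) The conditions (16) hold for all $k\in\mathcal R$.*

*(b) Some analytic $\tilde A\equiv A\oplus(1+\delta\epsilon/\rho_0)K_0\pmod{\epsilon^2}$ satisfies $\rho(\tilde A(\epsilon))\le\rho_0+\delta\epsilon$ for all small $\epsilon\ge0$.*

*(c) For some constant square matrix $K$, some analytic $\tilde A\equiv A\oplus(1+\delta\epsilon/\rho_0)K\pmod{\epsilon^2}$ satisfies $\rho(\tilde A(\epsilon))\le\rho_0+\delta\epsilon+o(\epsilon)$ along a sequence $\epsilon\downarrow0$.*

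*For each $n\ge2$ there is an example of order $n$, with $A^{(0)}$ having a single eigenvalue, in which (a) holds and every $K$ in (c) has order at least $\mu(n)$.*

**Proof** Dividing by $1+\delta\epsilon/\rho_0$ changes $t_{k1}$ by $-n_k\delta\lambda_k/\rho_0$ and leaves the other generalized traces unchanged. So we may take $\delta=0$.

Let $H(\epsilon)$ be analytic, with $H(0)=\lambda_kI+N$, $N$ nilpotent, and generalized traces $t_j$. Put $\hat H=\log(H/\lambda_k)$, using the principal branch. Then $\hat H(0)$ is nilpotent and $\alpha(\hat H)=\log(\rho(H)/\rho_0)$. Differentiating $\mathrm{tr}\,\hat H^j$ shows that the generalized traces of $\hat H$ are

$$\hat t_j=\mathrm{tr}\big(\hat H(0)^{j-1}H(0)^{-1}H'(0)\big).$$

The matrix $\hat H(0)^{j-1}H(0)^{-1}$ is $\lambda_k^{-j}N^{j-1}$ plus a combination of higher powers of $N$. So the $\hat t_j$ vanish for all $j\ge3$ if and only if the $t_j$ do. In that case

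$$\hat t_2=t_2/\lambda_k^2,\qquad \hat t_1=t_1/\lambda_k-t_2/\lambda_k^2.$$

Thus (16) for $H$ is equivalent to (7) for $\hat H$.

Applying this to the blocks of $\tilde A$, and using Lemma 1, shows that (c) implies (a). Clearly (b) implies (c).

Assume (a). The matrix $\log(I+J_{m_k}/\lambda_k)$ is similar to $J_{m_k}$. So Theorem 3 gives an analytic

$$Z_k\equiv\hat H_k\oplus\log(I+J_{m_k}/\lambda_k)\pmod{\epsilon^2}$$

with $\alpha(Z_k(\epsilon))\le0$ for small $\epsilon\ge0$. The blocks $\lambda_k\exp Z_k$ then give (b).

For the last statement, take $\exp A(\epsilon)$ with $A$ from Theorem 4, and $\delta=0$. Let $\phi$ equal the logarithm near 1 and equal $-1$ near the other eigenvalues of $K$. If $\tilde A$ satisfies (c), then $\phi(\tilde A)\equiv A\oplus\phi(K)$ satisfies Theorem 3(c). Hence $K$ has order at least $\mu(n)$. □

When $\rho_0=0$ we ask instead that the spectral radius remain zero. If all generalized traces vanish, Theorem 1 achieves this with a block of order $\lfloor3n/2\rfloor$. Prescribing further Taylor coefficients can require a longer block, but its order stays bounded.

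Let $\mathcal N_d$ be the set of nilpotent matrices of order $d$. For $X$ of order $n$, let $\beta(X)$ be the largest modulus of a coefficient of $\det(\lambda I-X)-\lambda^n$.

**Theorem 6** *For $n\ge2$ and $m\ge0$, the following are equivalent.*

*(a) $m\ge\lfloor(n+1)^2/4\rfloor+1$.*

*(b) For every $\ell\ge1$ and every analytic $A(\epsilon)$ of order $n$ with $\det(\lambda I-A)\equiv\lambda^n\pmod{\epsilon^\ell}$, some analytic $\tilde A\equiv A\oplus J_m\pmod{\epsilon^\ell}$ is nilpotent for all small $\epsilon$.*

*(c) For every bounded subset of $\mathbb C^{n\times n}$ there is a constant $C$ such that, on that subset,*

$$\mathrm{dist}(X\oplus J_m,\ \mathcal N_{n+m})\le C\,\beta(X).$$

**Proof** Theorem 2 shows that (a) implies (b).

Assume (b), and suppose that (c) fails on a closed ball. Write $d(X)$ for the distance in (c). Consider the semialgebraic set of pairs $(X,r)$ with $X$ in the ball, $r>0$ and $\beta(X)<r\,d(X)$. It has a limit point with $r=0$. The curve selection lemma [5, Proposition 8.1.13] gives an analytic curve $(A(\epsilon),r(\epsilon))$, with $r(0)=0$, that lies in this set for small $\epsilon>0$.

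Along the curve, $\beta(A(\epsilon))$ tends to zero. It is not identically zero, because $d(A(\epsilon))>0$. So it has exact order $\epsilon^\ell$ for some $\ell\ge1$. By (b), $d(A(\epsilon))=O(\epsilon^\ell)$, which contradicts $r(\epsilon)\to0$. Thus (b) implies (c).

Assume (c), and put $h=\lfloor n/2\rfloor$ and $\ell=n-h+1\ge2$. Let $w(z)$ be the remainder of $z^n$ on division by $(z-1)^h$. Let $Z$ be a diagonal matrix with characteristic polynomial $z^n-w(z)$. Then at least $h$ diagonal entries of $Z$ equal 1. Since $\deg w<h$, we have $\beta(\epsilon Z)=O(\epsilon^\ell)$.

By (c), for small $\epsilon>0$ there is a nilpotent $\tilde A$ within $O(\epsilon^\ell)$ of $\epsilon Z\oplus J_m$. Estimate (14), with $\zeta=\epsilon$ and $\eta=\epsilon^\ell$, gives

$$\epsilon^{n+m}=\det(\epsilon I-\tilde A)=O\big(\epsilon^{\,h\ell+(n-h)+\min\{m,\ell\}}\big).$$

Hence $m-\min\{m,\ell\}\ge h(\ell-1)>0$, and so

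$$m\ge\ell+h(\ell-1)=(h+1)(n-h)+1=\kappa(n).\qquad □$$

**Remark.** Without the adjoined block, the distance in (c) can be of order $\beta(X)^{1/n}$. This happens when $X$ is $\epsilon$ times the diagonal matrix of $n$th roots of unity. A fixed block of order $\kappa(n)$, and no shorter one, turns this Hölder behavior into a linear bound.
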